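# When Does a Principal Subspace Survive Every Change of Units?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Feature selection methods based on PCA aim at the span of the top $k$ singular vectors. This subspace depends on the units of the features, and it is not uniquely defined when the $k$th singular value ties with the next. We ask which data matrices avoid a tie in all units, and how near to a tie a change of units can bring them. We answer both questions exactly, for every real data matrix and every $k$ below its rank.

Ties are impossible precisely when the features do not split into orthogonal groups and their partial correlations given $k-1$ other features satisfy a sign condition. In that case the infimum of the relative eigenvalue gap over all units equals the smallest of these partial correlations in absolute value. We then show that the same matrices are exactly those whose rank-$k$ leverage scores can be prescribed by a choice of units. We also find the best constants for the response of the scores, and of the subspace, to rescaling one feature.

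## 2 Background

We draw on three topics: the geometry of the Grassmannian, the effect of scaling on PCA and leverage, and sign conditions that separate eigenvalues. Scaling supplies the question, and oriented subspaces supply the language of the answer. The known sign conditions are the results we improve.

### 2.1 Notation

The matrix $X\in\mathbb R^{m\times n}$ has nonzero columns, or features, $x_1,\dots,x_n$, and $1\le k<\operatorname{rank}X$. We assume nothing else about it. The submatrix with columns in $S$ is $X_S$, and $S$ is *independent* if these columns are. We call $X$ *irreducible* if its columns cannot be split into two nonempty, mutually orthogonal groups.

A *choice of units* is a vector $w\in(0,\infty)^n$, which multiplies feature $i$ by $\sqrt{w_i}$. We write
$$A(w)=\sum_i w_ix_ix_i^T,\qquad \gamma(w)=\frac{\lambda_k-\lambda_{k+1}}{\lambda_k+\lambda_{k+1}},$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $A(w)$. A *tie* is a point where $\lambda_k=\lambda_{k+1}$.

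### 2.2 Grassmannian Background

#### 2.2.1 Distance and Orientation

The chordal distance between $k$-dimensional subspaces with orthogonal projectors $P,P'$ is $D_{\rm chordal}=\|P-P'\|_F/\sqrt2$. An *orientation* of a subspace with orthonormal basis $u_1,\dots,u_k$ is one of the two unit vectors $\pm u_1\wedge\dots\wedge u_k$.

Oriented subspaces form a double cover of the Grassmannian. An orientation can therefore be transported along any path of subspaces, and the result depends continuously on the path.

#### 2.2.2 Neighboring Feature Subspaces

Two distinct independent $k$-sets $S=K\cup\{i\}$ and $T=K\cup\{j\}$ are *neighbors*. Let $y_i,y_j$ be the residuals of $x_i,x_j$ after projecting out $\operatorname{Span}X_K$, and let $\xi_K$ orient that span. Orientations of $\operatorname{Span}X_S$ and $\operatorname{Span}X_T$ have the form $\xi_S=\xi_K\wedge e_i$ and $\xi_T=\xi_K\wedge e_j$, with $e_i=\pm y_i/\|y_i\|$ and $e_j=\pm y_j/\|y_j\|$. Then
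$$\xi_S\cdot\xi_T=e_i\cdot e_j=\pm\frac{\det(X_S^TX_T)}{\sqrt{\det(X_S^TX_S)\det(X_T^TX_T)}}.$$
For centered data this is, up to sign, the partial correlation of $i$ and $j$ given $K$. The numerator is an *almost principal minor* of $X^TX$. The chordal distance between the two spans is $\sqrt{1-(\xi_S\cdot\xi_T)^2}$.

### 2.3 PCA and Leverage Background

A *principal subspace* is a span of orthonormal eigenvectors $u_1,\dots,u_k$ of $A(w)$ for $\lambda_1,\dots,\lambda_k$. Away from ties it is unique, and we call it $E(w)$. With $v_a$ the right singular vectors of the rescaled data, the rank-$k$ leverage scores are
$$\ell_i(w)=\sum_{a\le k}v_{ai}^2=w_i\sum_{a\le k}\frac{(u_a\cdot x_i)^2}{\lambda_a}. \tag{1}$$
Leverage sampling [2] picks feature $i$ with probability $\ell_i/k$.

For untruncated scores, where $k=\operatorname{rank}X$, the theorems of Barthe [3] and Forster [4] describe which scores rescaling can produce. No tie can interfere in that setting.

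For PCA, Landy [5] recently studied the perturbation equations for rescaling one feature. He showed that eigenvalues do not meet under a generic rescaling of this kind, and described how the axes swap at exceptional meetings. He does not determine which data admit such a meeting.

### 2.4 Known Conditions for a Gap

Two classical conditions on $X^TX$ exclude ties in all units.

1. **All minors of order $k$ are positive.** Perron's theorem for the $k$th compound matrix then gives $\lambda_k>\lambda_{k+1}$. The method is due to Gantmacher and Krein [6], and Alseidi, Margaliot and Garloff [7] treat a single order. The Birkhoff–Hopf inequality [8], applied to the compound, gives $\gamma\ge\min|\xi_S\cdot\xi_T|$, with the minimum over *all* pairs of $k$-sets.

2. **The principal and almost principal minors of all orders are positive.** Kotelyanskii [9] proved that the spectrum is then simple. See Kushel [10] for this theorem and for signed variants of the class.

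Neither condition is necessary. We will need only the almost principal minors of the single order $k$, and we allow both zero minors and singular $X^TX$. For $k=1$, our sufficiency statement and lower bound reduce to the Perron–Frobenius and Birkhoff–Hopf theorems. For general $k$, the criterion and the formula are new to our knowledge.

## 3 A Unit-Free Gap

### 3.1 Motivation

Lewis, Lin and Aucoin [1] observe that enlarging a feature drives its untruncated leverage to one. They note that their calculation does not cover rank-$k$ leverage. Their response is an algorithm that normalizes the features and selects a set whose span is near the principal subspace. The units still enter through that subspace.

Their own example shows how much this can matter:
$$X=\begin{pmatrix}-3&-6.3&-.106\\0&4.67&-.65\\3&1.66&.75\end{pmatrix},\qquad k=1.$$
The off-diagonal entries of $G=X^TX$ are $23.88$, $2.568$ and $-1.1227$, and their product is negative. Put $1/w_i=G_{ii}-G_{ij}G_{il}/G_{jl}$ for $\{i,j,l\}=\{1,2,3\}$. Then $G-\operatorname{diag}(1/w_i)$ is negative semidefinite of rank one, so $\lambda_1=\lambda_2=1$.

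Thus multiplying the columns by about $1$, $0.986$ and $8.06$ leaves neither algorithm with a well-defined target. We will see that an inconsistency of signs causes every such failure for irreducible data.

### 3.2 The Balance of a Data Matrix

Choose an orientation $\xi_S$ of $\operatorname{Span}X_S$ for every independent $k$-set $S$, and define the *balance*
$$\beta=\beta_k(X)=\max_{(\xi_S)}\ \min_{S,T\text{ neighbors}}\xi_S\cdot\xi_T .$$
This number does not depend on the units. Since $k<\operatorname{rank}X$, there are neighbors with different spans, so $\beta<1$.

Join two neighbors by an edge when their partial correlation is nonzero, and give the edge the sign of $\xi_S\cdot\xi_T$. Then $\beta\ge0$ says that this signed graph is balanced in the sense of Harary [11]. To test it, propagate orientations along a spanning forest and check the remaining edges. If the test succeeds, $\beta$ is the smallest absolute partial correlation between neighbors.

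We note that **$\beta>0$ implies that $X$ is irreducible**. If $x_i,x_j$ lie in different orthogonal groups, extend $\{i,j\}$ to an independent set $K\cup\{i,j\}$ of size $k+1$. The residuals $y_i,y_j$ are then orthogonal.

### 3.3 Extreme Units

Feature subspaces arise as principal subspaces in extreme units, so we work on the closed cube $\mathcal Q=[0,\infty]^n$. For $w\in\mathcal Q$, put
$$Z=\{i:w_i=\infty\},\qquad r=\operatorname{rank}X_Z,\qquad H=(\operatorname{Span}X_Z)^\perp .$$
Let $K\subseteq Z$ index a basis of $\operatorname{Span}X_Z$, and let $y_j$ be the projection of $x_j$ onto $H$. We define $A(w)$ to have eigenvalue $\infty$ on $\operatorname{Span}X_Z$ and to equal $\sum_{j\notin Z}w_jy_jy_j^T$ on $H$.

A *box* is a product of closed subintervals of $[0,\infty]$, some of which may be points. A *face* is obtained by freezing some coordinates at endpoints. The coordinates that still vary are *free*. On a face, $Z,r,H,K,y_j$ refer to the coordinates frozen at $\infty$.

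**Theorem 3.1.** *Each $\lambda_a:\mathcal Q\to[0,\infty]$ is continuous and is nondecreasing in every coordinate. The spectral projectors of separated groups of eigenvalues are continuous. In particular, $E$ is continuous away from ties.*

*Proof.* It suffices to show that $(I+A(w))^{-1}$ is continuous, with $1/\infty=0$. Monotonicity then extends from finite $w$. The vector $z=(I+A(w))^{-1}b$ is the unique $z\in H$ with
$$h\cdot z+\sum_{j\notin Z}w_j(h\cdot x_j)(x_j\cdot z)=h\cdot b\qquad(h\in H).$$
Let $w^\nu\to w$, so that eventually $Z^\nu\subseteq Z$. Taking $h=z^\nu$ in the equation for $w^\nu$ gives $\|z^\nu\|\le\|b\|$ and $w_j^\nu(x_j\cdot z^\nu)^2\le\|b\|^2$ for $j\notin Z^\nu$. Hence every limit point of $z^\nu$ lies in $H$. For $h\in H$ the terms with $j\in Z$ vanish, so every limit point solves the equation for $w$. ∎

**Theorem 3.2.** *Consider a two-dimensional face of $\mathcal Q$ with free coordinates $i,j$, with $r=k-1$, and with $y_i,y_j\neq0$. Let $e_i,e_j$ be unit vectors parallel to $y_i,y_j$, signed so that $c=e_i\cdot e_j\ge0$.*

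*(a) In the relative interior, $\gamma\ge c$, with equality when $w_i\|y_i\|^2=w_j\|y_j\|^2$.*

*(b) If $c>0$, the only possible ties are the corners $(0,0)$ and $(\infty,\infty)$. Away from ties, $E$ has a continuous orientation that equals $\xi_K\wedge e_i$ when $w_i=\infty$ and $\xi_K\wedge e_j$ when $w_j=\infty$.*

*Proof.* For finite $(w_i,w_j)\ne0$, put $\mu=w_i\|y_i\|^2$ and $\mu'=w_j\|y_j\|^2$. Then $\lambda_k+\lambda_{k+1}=\mu+\mu'$ and $\lambda_k\lambda_{k+1}=\mu\mu'(1-c^2)$. This gives (a), and shows that these points are not ties when $c>0$.

For (b), the operator on $H$ preserves the cone generated by $e_i,e_j$. By power iteration, it has a top unit eigenvector $e(w)$ in that cone. Put $e(w)=e_i$ when $w_i=\infty$ and $e(w)=e_j$ when $w_j=\infty$. At these points $\lambda_k=\infty$, and $\lambda_{k+1}$ is finite unless both weights are infinite and $c<1$.

Away from ties, the line $\mathbb Re(w)$ is continuous by Theorem 3.1, and $e(w)\cdot(e_i+e_j)>0$. So $\xi_K\wedge e(w)$ is the required orientation. ∎

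## 4 The Gap in All Units

We state the main theorem and its consequences for feature selection. The corollaries are proved first.

**Theorem 4.1.** *Let $X$ have nonzero columns and let $1\le k<\operatorname{rank}X$.*

*(a) No choice of units produces a tie if and only if $X$ is irreducible and $\beta_k(X)\ge0$.*

*(b) In all cases,*
$$\inf_{w\in(0,\infty)^n}\frac{\lambda_k(w)-\lambda_{k+1}(w)}{\lambda_k(w)+\lambda_{k+1}(w)}=\max\{\beta_k(X),0\}.$$

For $\beta\ge0$, part (b) can be written with the singular values $\sigma_a=\sqrt{\lambda_a}$ as
$$\sup_w\frac{2\sigma_k\sigma_{k+1}}{\sigma_k^2+\sigma_{k+1}^2}=\max_{S,T\text{ neighbors}}D_{\rm chordal}(\operatorname{Span}X_S,\operatorname{Span}X_T).$$

Let $\mathcal P$ be the convex hull of the indicator vectors of the independent $k$-sets, and let $\mathcal P^\circ$ be its relative interior. If every $k$ features are independent, then $\mathcal P^\circ=\{p:0<p_i<1,\ \sum p_i=k\}$.

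**Corollary 4.1.1.** *If $X$ is irreducible and $\beta\ge0$, then $w\mapsto\ell(w)$ is a bijection from choices of units, up to a common factor, onto $\mathcal P^\circ$. For every other $X$, some $p\in\mathcal P^\circ$ is not the leverage vector of any choice of units without a tie.*

**Corollary 4.1.2.** *Suppose $\beta>0$. Starting from any units, multiply feature $i$ by $\alpha\ge1$, and mark the new quantities with primes. Then*
$$\alpha^2\le\frac{\ell_i'/(1-\ell_i')}{\ell_i/(1-\ell_i)}\le\alpha^{2/\beta},\qquad D_{\rm chordal}(E,E')\le\frac{\sqrt{1-\beta^2}}{2\beta}\log\alpha .$$
*For every such $X$, the exponent $2/\beta$ and the constant $\sqrt{1-\beta^2}/(2\beta)$ are the smallest that work for all $w$, $i$ and $\alpha$.*

#### 4.0.1 Proof of Corollary 4.1.1

We maximize the log-determinant potential of [3] over subspaces. Write $w_i=e^{t_i}$ and $t(S)=\sum_{i\in S}t_i$. Put $h(t)=\max_St(S)$, over independent $k$-sets. For a $k$-dimensional subspace with orthonormal basis matrix $U$, the Cauchy–Binet formula gives
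$$g_U(t):=\log\det(U^TAU)=\log\sum_S\det(U^TX_S)^2e^{t(S)}.$$
Unless it is identically $-\infty$, this function is convex and analytic, with gradient in $\mathcal P$. Let
$$\Phi(t)=\max_Ug_U(t)=\sum_{a\le k}\log\lambda_a .$$
The maximizers form the set $\mathcal U(t)$ of principal subspaces. The function $\Phi$ is convex, $\Phi-h$ is bounded, and
$$\Phi(t+\delta)\le\Phi(t)+h(\delta). \tag{2}$$
Away from ties, $\Phi$ is analytic and $\nabla\Phi=\ell$ by (1).

If $\delta(S)$ is the same for all independent $k$-sets, then $\delta$ is a constant vector. Indeed, nonparallel $x_i,x_j$ extend to an independent $(k+1)$-set, which forces $\delta_i=\delta_j$. Parallel features can be compared through a third feature. This has two consequences:

* A point $p\in\mathcal P$ lies in $\mathcal P^\circ$ exactly when $p\cdot\delta<h(\delta)$ for all nonconstant $\delta$.
* If $\Phi$ is affine on a whole line with direction $\delta$, then $h(\delta)=-h(-\delta)$, so $\delta$ is constant.

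By Theorem 4.1(a), the two cases of the corollary are the cases without and with ties.

*Suppose there are no ties.* By analyticity, $\Phi$ is affine on no segment with a nonconstant direction. Hence $\nabla\Phi$ is injective modulo constants. If $\nabla\Phi(t)\cdot\delta=h(\delta)$, then convexity and (2) make $\Phi$ affine on a ray, so $\delta$ is constant. Thus $\nabla\Phi(t)\in\mathcal P^\circ$.

For $p\in\mathcal P^\circ$, the function $\Phi(t)-p\cdot t$ is invariant under adding constants and tends to infinity on $\{\sum t_i=0\}$. At its minimum, $\ell=p$.

*Suppose there is a tie.* Choose a tie $t$ at which the eigenspace $N$ of $\lambda_k$ has the largest possible dimension. Let $U_0$ be the sum of the eigenspaces with larger eigenvalues. Fix a basis of $N$, and let $\mathcal V$ consist of the spaces spanned by $U_0$ and $k-\dim U_0$ of the basis vectors. These spaces have intersection $U_0$ and sum $U_0\oplus N$.

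Let $g$ be the average of $g_U$ over $\mathcal V$, and put $p=\nabla g(t)\in\mathcal P$. Since $\Phi(t')\ge g(t')\ge\Phi(t)+p\cdot(t'-t)$,
$$\Phi(t')\le\Phi(t)+p\cdot(t'-t)\quad\Longrightarrow\quad\mathcal V\subseteq\mathcal U(t'). \tag{3}$$
If $p=\nabla\Phi(t')$ at a point without a tie, convexity gives the hypothesis of (3). This is impossible, because $\mathcal U(t')$ then has only one element.

It remains to show that $p\in\mathcal P^\circ$. Suppose $p\cdot\delta=h(\delta)$. By (2) and (3), the closed set $\Lambda=\{s:\mathcal V\subseteq\mathcal U(t+s\delta)\}$ contains $[0,\infty)$, and $\Phi$ is affine on this ray.

For $s\in\Lambda$, the point $t+s\delta$ is a tie whose spaces satisfy $U_0'\subseteq U_0$ and $U_0'\oplus N'\supseteq U_0\oplus N$. Maximality of $\dim N$ forces $U_0'=U_0$ and $N'=N$. The conditions that $A$ preserve $U_0$ and act as a scalar on $N$ are linear in $A$. Since $A$ is analytic in $s$, they hold for every real $s$. Continuity of eigenvalues now shows that $\Lambda$ is open.

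So $\Lambda=\mathbb R$. On the whole line, $\Phi=g$ is analytic and therefore affine. Hence $\delta$ is constant. ∎

#### 4.0.2 Proof of Corollary 4.1.2

By Corollary 4.1.1, $0<\ell_i<1$. Let a dot denote differentiation in $t_i=\log w_i$, and let $G$ be the rescaled Gram matrix. Then
$$v_b^T\dot Gv_a=\tfrac12(\lambda_a+\lambda_b)v_{ai}v_{bi},\qquad u_b^T\dot Au_a=\sqrt{\lambda_a\lambda_b}\,v_{ai}v_{bi}.$$
For $a\le k<b\le n$, put $\kappa_{ab}=(\lambda_a+\lambda_b)/(\lambda_a-\lambda_b)$, with $\lambda_b=0$ beyond the rank. First-order perturbation of the spectral projectors (compare [5]) gives
$$\dot\ell_i=\sum_{a\le k<b}\kappa_{ab}v_{ai}^2v_{bi}^2,\qquad(\text{chordal speed of }E)^2=\sum_{a\le k<b}\frac{\kappa_{ab}^2-1}{4}v_{ai}^2v_{bi}^2. \tag{4}$$
Theorem 4.1 gives $1\le\kappa_{ab}\le1/\beta$. Also $\sum_{a\le k<b}v_{ai}^2v_{bi}^2=\ell_i(1-\ell_i)\le\frac14$. Integrating over an interval of length $2\log\alpha$ proves the bounds.

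For sharpness, take neighbors $K\cup\{i\}$ and $K\cup\{j\}$ with absolute partial correlation $\beta$. Set $w=\infty$ on $K$, $w_i=\|y_i\|^{-2}$, $w_j=\|y_j\|^{-2}$, and $w=0$ elsewhere. Varying $w_i$ gives the problem for the two columns $y_i,y_j$ with $k=1$. At the starting point $\ell_i=\frac12$, and (4) has a single term, with $\kappa=1/\beta$. Any smaller constant therefore fails for some $\alpha$ near $1$. By Theorem 3.1 and (1), it also fails at nearby points of $(0,\infty)^n$. ∎

### 4.1 Proof of Theorem 4.1

Define
$$f=\max\{\lambda_k,1/\lambda_{k+1}\},\qquad C=\{w\in\mathcal Q:\lambda_k>1>\lambda_{k+1}\}.$$
The function $f:\mathcal Q\to[1,\infty]$ is continuous, and it equals $1$ exactly when $\lambda_k=\lambda_{k+1}=1$.

The argument rests on four theorems, whose proofs follow it. The first trades weight between two features while holding a quadratic form of the resolvent fixed.

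**Theorem 4.2.** *Let $M$ be symmetric and invertible, with $R=M^{-1}$. Let $y_1,y_2$ be vectors and let $0\ne(a_1,a_2)\in\mathbb R^2$. There are functions $s_1(\tau),s_2(\tau)$, not both zero, each either zero or of the form $b\tau/(1+d\tau)$ with $b\neq0$, and a matrix polynomial $R(\tau)$, such that:*

* *$R(\tau)=(M+s_1y_1y_1^T+s_2y_2y_2^T)^{-1}$ wherever $s_1,s_2$ are finite;*
* *$z^TR(\tau)z=z^TRz$ whenever $(y_1^TRz,\,y_2^TRz)$ is a multiple of $(a_1,a_2)$.*

**Theorem 4.3.** *If the minimum of $f$ on a box lies in $(1,\infty)$, it is attained on a face of dimension at most two.*

**Theorem 4.4.** *If $X$ is irreducible and has a tie in $(0,\infty)^n$, then $E$ has no continuous orientation on $C$.*

**Theorem 4.5.** *If $\beta\ge0$, then $E$ has a continuous orientation on $C$.*

**Part (a).** Theorems 4.4 and 4.5 give sufficiency. For necessity, assume there is no tie in $(0,\infty)^n$.

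Suppose $X$ splits into orthogonal groups of ranks $r_1,r_2$. Give them weights $t$ and $1$. The dimension of the part of $E$ in the first group's span is locally constant in $t$. It equals $\max(0,k-r_2)$ for small $t$ and $\min(k,r_1)$ for large $t$. These differ because $r_1+r_2>k$. So $X$ is irreducible.

Identify $\mathcal Q$ with $[0,1]^n$. The set without ties contains the open cube, so it is star-shaped, and $E$ has a continuous orientation on it. For an independent $k$-set $S$, let $\xi_S$ be its value at the vertex that is $\infty$ on $S$ and $0$ elsewhere. If neighbors $S,T$ have nonzero partial correlation, transport across the face in Theorem 3.2(b) shows that $\xi_S\cdot\xi_T>0$. Hence $\beta\ge0$.

**Part (b).** If $\beta<0$, part (a) gives a tie. If $\beta\ge0$, Theorems 3.1 and 3.2(a) give $\inf\gamma\le\beta$. It remains to prove the lower bound when $\beta>0$. Fix orientations attaining $\beta$.

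Suppose $f(w)=1$ at some $w\in\mathcal Q$. Let $Y$ consist of the nonzero $y_j$ with $0<w_j<\infty$. Then $Y$ has a tie at order $k'=k-r$, and $1\le k'<\operatorname{rank}Y$. For its independent $k'$-sets $S$, define orientations $\eta_S$ by $\xi_{K\cup S}=\xi_K\wedge\eta_S$. Neighbors satisfy $\eta_S\cdot\eta_T\ge\beta$. So $\beta_{k'}(Y)>0$ and $Y$ is irreducible, contradicting part (a).

Thus $\rho=\min_{\mathcal Q}f$ lies in $(1,\infty)$. By Theorem 4.3, it is attained at a point with at most two coordinates in $(0,\infty)$. Both $\lambda_k$ and $\lambda_{k+1}$ are finite and positive there. So there are exactly two such coordinates, their residuals are independent, and $r=k-1$. Theorem 3.2(a) gives, at that point,
$$\rho^2\ge\frac{\lambda_k}{\lambda_{k+1}}\ge\frac{1+\beta}{1-\beta}.$$
Any choice of units can be multiplied by a common factor so that $\lambda_k\lambda_{k+1}=1$. Then $\lambda_k/\lambda_{k+1}=f^2\ge\rho^2$, and so $\gamma\ge\beta$. ∎

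#### 4.1.1 Proof of Theorem 4.2

Put $Y=(y_1,y_2)$ and $Q=Y^TRY$. If $a_1=0$, take $s_2=0$ and $s_1=\tau/(1-Q_{11}\tau)$. The Sherman–Morrison formula gives $R(\tau)=R-\tau Ry_1y_1^TR$, which has the required properties. The case $a_2=0$ is symmetric.

Otherwise rescale $y_1,y_2$ so that $a_1=a_2=1$. This only multiplies $s_1,s_2$ by positive constants. Take
$$s_1=\frac{\tau}{1+(Q_{12}-Q_{11})\tau},\qquad s_2=\frac{-\tau}{1+(Q_{22}-Q_{12})\tau}.$$
For $\tau\ne0$,
$$\operatorname{diag}(s_1,s_2)^{-1}+Q=Q_{12}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac1\tau\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Direct multiplication shows that the inverse of this matrix is
$$L(\tau)=\tau\begin{pmatrix}1&0\\0&-1\end{pmatrix}-\tau^2Q_{12}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
The Woodbury formula gives $R(\tau)=R-RYL(\tau)Y^TR$. This is a polynomial, and the quadratic form of $L(\tau)$ vanishes at $(1,1)$. ∎

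#### 4.1.2 Proof of Theorem 4.3

Let $\rho$ be the minimum, and let $F$ be a face of least dimension containing a minimizer. Every minimizer in $F$ lies in its relative interior. Suppose coordinates $1,2,3$ are free. Among the minimizers in $F$, choose $w$ with least $w_1$, then greatest $w_2$, then greatest $w_3$.

If $\lambda_{k+1}>1/\rho$, we could lower $w_1$ slightly and keep $f\le\rho$. If $\lambda_k<\rho$, we could raise $w_2$ slightly. Hence $\lambda_k=\rho$ and $\lambda_{k+1}=1/\rho$. Let $u,v\in H$ be corresponding unit eigenvectors.

For $w'\in F$ near $w$, put $R'=(A(w')-I)^{-1}$ on $H$, and let $R$ be its value at $w$. The largest eigenvalue of $R'$ is $1/(\lambda_k(w')-1)$, and the smallest is $1/(\lambda_{k+1}(w')-1)$. Therefore
$$u^TR'u\ge u^TRu\quad\text{and}\quad v^TR'v\le v^TRv\quad\Longrightarrow\quad f(w')\le\rho. \tag{5}$$
The conclusion is strict if both hypotheses are. Put $p_j=(y_j^TRu,\,y_j^TRv)^T$ for $j=1,2,3$.

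If the $p_j$ are pairwise independent, the matrices $p_jp_j^T$ span the symmetric $2\times2$ matrices. Choose $\delta$ supported on $\{1,2,3\}$ with $\sum\delta_jp_jp_j^T=\operatorname{diag}(-1,1)$. In direction $\delta$, the two quadratic forms in (5) have derivatives $1$ and $-1$. So $f$ falls below $\rho$, a contradiction.

Otherwise some pair $p_i,p_j$ is dependent. Then $(y_i^TRu,\,y_j^TRu)$ and $(y_i^TRv,\,y_j^TRv)$ are multiples of one nonzero vector. Theorem 4.2 gives a curve in coordinates $i,j$ along which both quadratic forms are constant. By (5), it consists of minimizers for small $\tau$ of either sign. The first coordinate that moves does so in both directions, contradicting the choice of $w$. ∎

#### 4.1.3 Proof of Theorem 4.4

We first locate a conical tie. We then use the sign change around such a tie, discovered by Herzberg and Longuet-Higgins [12].

For $i\ne j$, the rational function $x_i^T(A(w)-I)^{-1}x_j$ is not identically zero. To see this, take a shortest path $i,l_1,\dots,l_q,j$ in the graph of nonorthogonal features, which is connected by irreducibility. In the expansion $-\sum_{s\ge0}x_i^TA(w)^sx_j$, the coefficient of $w_{l_1}\cdots w_{l_q}$ is minus the product of the inner products along the path. No other ordering contributes, because the path is shortest.

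Scale the given tie so that $f=1$. Enclose it in a box in $(0,\infty)^n$ with generic endpoints. Then at every vertex $A-I$ is invertible and all the functions above are nonzero. Let $F$ be a face of least dimension $d$ containing a point with $f=1$. All such points of $F$ lie in its relative interior.

*We claim that $d\le3$.* Suppose not. Let coordinate $1$ be free, and let $t$ be the least value of $w_1$ among these points. For $t'$ slightly below $t$, the minimum of $f$ on the slice $F\cap\{w_1=t'\}$ exceeds $1$, and it tends to $1$ as $t'\uparrow t$. By Theorem 4.3 and compactness, $f=1$ somewhere on a face of dimension at most two of the slice $F\cap\{w_1=t\}$. That point lies on a face of $F$ of dimension at most three, a contradiction.

Take $w\in F$ with $f(w)=1$, and take a vertex $w^0$ of $F$. With $J$ the set of free coordinates, put
$$D=\operatorname{diag}(w_j-w^0_j)_{j\in J},\qquad R=(A(w^0)-I)^{-1},\qquad N=\ker(A(w)-I).$$
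Every $u\in N$ satisfies $u=-RX_JDX_J^Tu$. Hence $u\mapsto DX_J^Tu$ maps $N$ injectively into the kernel of $D^{-1}+X_J^TRX_J$.

This symmetric matrix has size at most three, nullity at least two, and no zero off the diagonal. So $d=3$ and the matrix equals $\pm zz^T$, with every $z_j\ne0$. It follows that $\dim N=2$ and that $N$ maps onto $z^\perp$. Any two coordinates are independent functionals on $z^\perp$. Thus, for an orthonormal basis $u,v$ of $N$, the three vectors $p_j=(x_j\cdot u,\,x_j\cdot v)^T$, $j\in J$, are pairwise independent.

Define $\delta(\theta)$, supported on $J$, by
$$\sum_{j\in J}\delta_j(\theta)p_jp_j^T=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad0\le\theta\le2\pi.$$
On the loop $w+\varepsilon\delta(\theta)$, first-order perturbation theory gives, uniformly in $\theta$,
$$\lambda_k=1+\varepsilon+O(\varepsilon^2),\qquad\lambda_{k+1}=1-\varepsilon+O(\varepsilon^2).$$
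So the loop lies in $C$ for small $\varepsilon>0$. As $\varepsilon\downarrow0$, its principal subspaces converge uniformly to
$$U_0\oplus\mathbb R\big(u\cos(\theta/2)+v\sin(\theta/2)\big),$$
where $U_0$ is the span of the top $k-1$ eigenvectors at $w$. This loop of subspaces reverses orientation, and so does every sufficiently close loop. ∎

#### 4.1.4 Proof of Theorem 4.5

Fix orientations with $\xi_S\cdot\xi_T\ge0$ for all neighbors. A vertex of $\mathcal Q$ lies in $C$ exactly when $\operatorname{rank}X_Z=k$. Give it the orientation $\xi_S$, for any independent $k$-set $S\subseteq Z$. This is well defined, because any two such sets are joined by exchanges within $Z$, and neighbors with the same span have the same orientation.

For a face $F$ of $\mathcal Q$, call an orientation of $E$ on $C\cap F$ *admissible* if it is continuous and takes these values at the vertices in $C$. We construct one by induction on $\dim F$.

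**Step 1: Coordinate lines.** Let one coordinate $w_j$ range over $[0,\infty]$. By monotonicity, this line meets $C$ in an interval. We claim that a nonempty such interval contains an endpoint of the line.

Start from $w\in C$ with $w_j$ finite. Put $R=(A(w)-I)^{-1}$ on $H$ and $q=y_j^TRy_j$. Adding $s$ to $w_j$ multiplies the determinant of $A-I$ on $H$ by $1+sq$, and changes the resolvent to
$$R-\frac{s}{1+sq}Ry_jy_j^TR. \tag{6}$$
If $q\le0$, no eigenvalue reaches $1$ for $-w_j\le s\le0$, so the endpoint $0$ lies in $C$. If $q>0$, then (6) is bounded for $s\ge0$. The eigenvalues stay a fixed distance from $1$, so the endpoint $\infty$ lies in $C$.

Repeating this joins each point of $C\cap F$ to a vertex within $C\cap F$. So each face has at most one admissible orientation.

**Step 2: Faces of dimension two.** Let $i,j$ be free, and assume $C\cap F\neq\emptyset$. Then $k-2\le r\le k$.

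* If $r=k$, then $E$ is constant, and we use $\xi_K$.
* If $r=k-2$, then $E$ is constant, and we use $\xi_{K\cup\{i,j\}}$.
* If $r=k-1$ and $y_i\cdot y_j\ne0$, write $\xi_{K\cup\{i\}}=\xi_K\wedge e_i$ and $\xi_{K\cup\{j\}}=\xi_K\wedge e_j$. Our choice of orientations gives $e_i\cdot e_j>0$, and Theorem 3.2(b) applies.
* If $r=k-1$ and $y_i\cdot y_j=0$, then $C\cap F$ consists of at most two disjoint relatively open pieces. On them $E$ equals $\operatorname{Span}X_{K\cup\{i\}}$ and $\operatorname{Span}X_{K\cup\{j\}}$ respectively. We use the chosen orientations of these spans.

Faces of smaller dimension are handled by restriction.

**Step 3: Larger faces.** Write $F=F'\times[0,\infty]$, where the last factor is coordinate $3$ and coordinates $1,2$ are free in $F'$. By induction the proper faces of $F$ have admissible orientations. By uniqueness these agree on intersections.

Transport the orientations from $F'\times\{0\}$ and from $F'\times\{\infty\}$ along coordinate $3$, staying in $C$. By Step 1, this gives continuous orientations on two relatively open sets that cover $C\cap F$. We must show that they agree over
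$$\Omega=\{w'\in F':\{w'\}\times[0,\infty]\subseteq C\}.$$
Agreement is preserved along paths in $\Omega$. It holds at points of $\Omega$ on the boundary of $F'$, since the whole line then lies in a proper face of $F$. So it suffices to join every $w'\in\Omega$ in the relative interior of $F'$ to that boundary by a path in $\Omega$.

Put $M=A(w',0)-I$ on $H$, $R=M^{-1}$ and $q=y_3^TRy_3$. The compact line over $w'$ lies in $C$, so the resolvent (6), with $j=3$, exists and is bounded for all $s\ge0$. Hence $q>0$ or $y_3=0$.

Apply Theorem 4.2 to $y_1,y_2$, choosing $(a_1,a_2)$ so that $y_3^TR(\tau)y_3=q$ for all $\tau$. Consider the largest interval about $0$ on which $w_1'+s_1(\tau)$ and $w_2'+s_2(\tau)$ lie in $(0,\infty)$. A nonconstant fractional linear function omits at most one real value, so this interval has a finite endpoint $\tau_*$. As $\tau\to\tau_*$, the curve converges to a boundary point of $F'$.

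Between $0$ and $\tau_*$ the polynomial $R(\tau)$ is bounded, and $q$ does not change. Thus (6), with $R(\tau)$ in place of $R$, is bounded uniformly in $\tau$ and $s\ge0$. The eigenvalues therefore stay a fixed distance from $1$. By Theorem 3.1, the whole curve, including its endpoint, lies in $\Omega$.

This completes the induction, and the case $F=\mathcal Q$ is the theorem. ∎

## 5 Examples

Our first example is a wide matrix that neither condition of Section 2.4 covers. Take $k=2$ and
$$X=\begin{pmatrix}6&6&6&6&0\\-4&-3&3&4&1\\2&0&0&2&0\end{pmatrix}.$$
An oriented plane in $\mathbb R^3$ is described by its normal. Up to positive factors, the normals $x_i\times x_j$ are as follows.

| Pair of features | Normal |
|---|---|
| 12 | $(1,2,1)$ |
| 34 | $(1,-2,1)$ |
| 13 | $(-1,2,7)$ |
| 24 | $(-1,-2,7)$ |
| 14, 15, 45 | $(-1,0,3)$ |
| 23, 25, 35 | $(0,0,1)$ |

All neighbors have positive cosine. The smallest is $1/9$, attained by $12,24$ and by $13,34$. Theorem 4.1 gives
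$$\inf_w\frac{\lambda_2(w)}{\lambda_3(w)}=\frac54 .$$
By Corollary 4.1.1, every sampling distribution on the five features with all probabilities in $(0,\frac12)$ is the leverage distribution in some units.

The pairs $12$ and $34$ are not neighbors, and their cosine is $-1/3$. The cycle $12,23,34$ therefore shows that no change of signs makes the second compound of $X^TX$ nonnegative. Kotelyanskii's condition fails as well. In fact the inner products among $x_1,x_4,x_5$ have negative product, so $\beta_1<0$ and some units give $\lambda_1=\lambda_2$.

Our second example is a factor model. Let $X^TX=LL^T+\varepsilon\Psi$, where $\Psi$ is positive definite and $L\in\mathbb R^{n\times k}$, $n>k$, has no vanishing $k\times k$ minor. Write $L_S$ for the rows of $L$ in $S$. As $\varepsilon\downarrow0$,
$$\det(X_S^TX_T)\to\det L_S\det L_T .$$
Orienting each $S$ by the sign of $\det L_S$ shows that $\beta_k\to1$. So $\lambda_{k+1}/\lambda_k\to0$ uniformly over all units.

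## 6 Discussion

The behavior of the $k$th gap over all units is decided by the spans of $k$ features and the angles between neighboring spans. For irreducible data there are two possibilities. If those spans cannot be oriented consistently, some units leave the principal subspace undefined. If they can, the subspace is always defined, but the units can give leverage sampling any distribution in $\mathcal P^\circ/k$. The sensitivity observed in [1] thus persists at rank $k$, and Corollary 4.1.2 measures it sharply when $\beta>0$.

These are worst-case statements, and approaching the infimum may take extreme units. They concern the target subspace and the sampling probabilities, and they do not bound the error of a selected set of features. Our test examines up to $\binom nk k(n-k)/2$ pairs, which is polynomial only for fixed $k$ or fixed $n-k$. We do not know its complexity in general. The proof also uses real orientations, so complex data would need a different criterion.
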